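# Private Federated Graph Learning with One Neighbour Exchange: Analyticity of the Activation Decides the Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Devices that train a Graph Convolutional Network (GCN) on a partitioned graph must exchange neighbour information. We ask how accurate training can be when the whole exchange is differentially private. We consider GCNs with mean aggregation, squared loss, bounded weights and a locally Lipschitz activation. The graph is public, node records are private, and no node has influence above $1/n$. For a fixed privacy budget, we prove that every model can be trained with error polynomially small in $n$ if and only if the activation is real-analytic. One exponent serves all models if and only if the activation is entire. The error is then $O(n^{-1/2})$, which is in general optimal for the gradient norm. For ReLU, the worst-case excess loss is $1/\log n$ up to $\log\log n$ factors. For ELU, the worst-case gradient norm is $\Theta(1/\log n)$. All upper bounds use one complex-valued release per node, which can be made before the model is chosen. The lower bounds are information-theoretic, need only two devices and at most two layers, and allow unlimited interaction.**

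***Index Terms*—Graph Neural Network, Federated Learning, Differential Privacy**

## I. Introduction

Social and financial graphs are often held by several organisations, each of which knows the records of its own nodes. A GCN [1], [2] computes the embedding of a node from its neighbourhood. Edges between organisations therefore force them to share information about individual nodes during training.

Du and Wu [3] limit this traffic by sampling remote neighbours periodically and reusing the samples in between. They choose the sampling interval under a budget motivated by both bandwidth and privacy. They suggest applying a privacy mechanism to the transmitted embeddings, but do not analyse its effect. Guo *et al.* [4] recently analysed a method that adds Gaussian noise to shared embeddings. Their convergence bound has an additive term proportional to the noise variance.

These analyses concern particular algorithms, and leave a basic question open. *What is the smallest training error that any pattern of cross-device exchange can achieve under a fixed privacy budget?*

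We show that the answer depends on how far the activation function extends into the complex plane. Our results are asymptotic in the effective graph size $n$, for a fixed GCN with mean aggregation, squared loss and bounded weights on a public graph. Specifically:

▷ We give a mechanism that replaces each private number by a random point on a circle in the complex plane. If the activation is entire, as GELU is, running the GCN on these points gives exactly unbiased losses and gradients. This holds at every depth and for all weights at once. One exchange then yields error $O(n^{-1/2})$.

▷ We show that the same release gives a polynomial rate for every real-analytic activation, and prove a converse. A private protocol with a polynomial rate on a certain two-layer model forces the activation to extend holomorphically, to a distance proportional to the scale of the weights.

▷ We combine these results into a classification of all locally Lipschitz activations. We also determine the logarithmic worst-case rates for ELU and, up to $\log\log n$ factors, for ReLU.

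## II. Preliminaries

Let $(V,E)$ be an undirected graph with labelled nodes $V_{\rm lab}\subseteq V$. Node $u$ has a *record* $\xi_u=(x_u,y_u)\in[-1,1]^{d_0+1}$, consisting of features and a label. Labels outside $V_{\rm lab}$ are ignored. Set $P_{vu}=1/(\deg v+1)$ if $u=v$ or $u$ is adjacent to $v$, and $P_{vu}=0$ otherwise.

Starting from the feature matrix $H^{(0)}$, an $L$-layer GCN with activation $\phi$ computes

$$Z^{(l)}=PH^{(l-1)}W^{(l)}+\mathbf 1W_0^{(l)},\qquad H^{(l)}=\phi(Z^{(l)}).\tag{1}$$

The score of node $v$ and the training loss are

$$f_v=\langle w^{\rm out},H_v^{(L)}\rangle,\qquad F(w)=F(w;\xi)=\frac1{2|V_{\rm lab}|}\sum_{v\in V_{\rm lab}}(f_v-y_v)^2.\tag{2}$$

Here $w\in\mathbb R^p$ collects all weights and biases. A *model* specifies the feature dimension, the depth, the widths and a nonempty compact convex set $\mathcal W$ of allowed weights. We measure error by the excess loss and the projected gradient norm:

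$$\operatorname{exc}(w)=F(w)-\min_{\mathcal W}F,\qquad \operatorname{grad}(w)=\|w-\operatorname{proj}_{\mathcal W}(w-\nabla F(w))\|.\tag{3}$$

We use the second measure only when $\phi$ has a locally Lipschitz derivative. We call $\phi$ *entire* if it is the restriction of a function holomorphic on all of $\mathbb C$. Logarithms are natural unless marked otherwise.

## III. Private Neighbour Exchange for Federated Graph Learning

The graph, the set $V_{\rm lab}$ and the assignment of nodes to devices are public. Each device knows the records of its own nodes and has independent private randomness. Messages pass through a server, which finally outputs $\hat w\in\mathcal W$. We allow any finite number of rounds, messages of any length and unlimited computation. The *transcript* $\Pi$ is everything the server sees.

**Assumption 1.** *The activation $\phi:\mathbb R\to\mathbb R$ is locally Lipschitz.*

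**Assumption 2.** *The influences $\mu_l(u)=|V_{\rm lab}|^{-1}\sum_{v\in V_{\rm lab}}(P^l)_{vu}$ satisfy $\mu_0(u)\le1/n$ and $\mu_L(u)\le1/n$ for all $u$.*

This prevents a single private record from dominating the loss. A regular graph with $n$ labelled nodes satisfies it. No bound on degrees is imposed.

**Assumption 3.** *The transcript is $(\epsilon,\delta)$-differentially private [5]. That is, $\Pr_\xi(\Pi\in S)\le e^\epsilon\Pr_{\xi'}(\Pi\in S)+\delta$ for every event $S$ whenever $\xi,\xi'$ differ in one record. Here $\epsilon>0$ is fixed and $0\le\delta\le1/(n\log^3n)$.*

These assumptions apply throughout. Define

$$\mathcal E(n)=\sup_{\text{partitioned graphs}}\ \inf_{\text{protocols}}\ \sup_\xi\ \mathbb E\operatorname{exc}(\hat w),$$

and define $\mathcal S(n)$ in the same way using $\operatorname{grad}$. Hidden constants may depend on $\phi$, $\epsilon$ and the model, but not on the graph.

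Our upper bounds have $\delta=0$ and hold for every partition. Our lower bounds use two devices. Every result therefore remains true if the supremum is restricted to two devices. Proofs not given in this section are in the Appendix.

### A. Case with an entire activation

Zero-mean noise on a feature generally becomes bias after a nonlinear layer. We avoid this by choosing noise that preserves the mean of every holomorphic function.

Let $R=\coth\frac{\epsilon}{4(d_0+1)}$. The *Poisson release* of $x\in[-1,1]$ is $Re^{\mathrm i\theta}$, where $\theta\in[0,2\pi)$ has density

$$\frac1{2\pi}\cdot\frac{R^2-x^2}{|Re^{\mathrm i\theta}-x|^2}.\tag{4}$$

Let $\zeta$ be obtained by releasing all coordinates of all records independently.

**Lemma 1.** *The release $\zeta$ is $(\epsilon,0)$-differentially private, and $\mathbb E\,q(\zeta)=q(\xi)$ for every entire function $q$ of the record coordinates.*

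*Proof.* The second factor in (4) lies between $\frac{R-1}{R+1}$ and $\frac{R+1}{R-1}$. Changing one record thus multiplies the joint density by at most $\big(\frac{R+1}{R-1}\big)^{2(d_0+1)}=e^\epsilon$. The identity is Poisson's integral formula, applied one coordinate at a time. ∎

For entire $\phi$, the server can evaluate (1) and (2) in complex arithmetic and form $\hat F(w)=\operatorname{Re}F(w;\zeta)$.

**Theorem 2.** *Let $\phi$ be entire. For every model, $\hat F$ and $\nabla\hat F$ are unbiased, and*

$$\mathbb E\sup_{w\in\mathcal W}\Big(|\hat F(w)-F(w)|+\|\nabla\hat F(w)-\nabla F(w)\|\Big)=O(n^{-1/2}).\tag{5}$$

*Hence $\mathcal E(n)$ and $\mathcal S(n)$ are $O(n^{-1/2})$. If $\phi$ is not constant, some one-layer model has $\mathcal S(n)=\Omega(n^{-1/2})$.*

Since (5) is uniform in $w$, the release never becomes stale. Any optimiser can reuse it for any number of iterations.

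### B. Case without an entire activation

Now $F(w;\zeta)$ may be undefined. The server instead approximates $F(w;\cdot)$ by a polynomial $q$ on the real records, and evaluates $q(\zeta)$. A closer approximation reduces the bias, but grows faster off the real axis and so increases the variance. Balancing the two gives the following rates.

**Theorem 3.** *For every model, the Poisson release alone achieves the following bounds.*

*(a) If $\phi$ is real-analytic, then $\mathcal E(n),\mathcal S(n)=O(n^{-c})$ for some $c>0$ depending on $\phi$, $\epsilon$ and the model.*

*(b) If $\phi$ has a locally Lipschitz derivative, then $\mathcal S(n)=O(1/\log n)$.*

*(c) In all cases, $\mathcal E(n)=O\big((\log\log n)^{L-1}/\log n\big)$.*

Repeated exchange allows devices to adapt their messages to the current weights and to aggregate many records before adding noise. The next theorem shows that analyticity is necessary even then.

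**Theorem 4.** *Suppose $\phi$ is not affine. For each $A\ge1$ there is a two-layer model $\mathcal M_A$, depending on $\phi$ and $\epsilon$, with width $O(1+\epsilon)$ and one trainable weight, for which the following holds.*

*If $\mathcal E(n)=O(n^{-c})$ or $\mathcal S(n)=O(n^{-c})$ for some $c>0$, then $\phi$ extends holomorphically to the disc of radius $rA$ about each point of $[-A/4,A/4]$. Here $r>0$ depends only on $c$ and $\epsilon$.*

The proof constructs two data distributions that private protocols cannot reliably distinguish. The gap between their losses is governed by a finite difference of $\phi$ of order about $\log n$. Fast training forces all these differences to be exponentially small in their order, and we show that this implies analyticity.

The same construction gives explicit rates for two common activations. ReLU is $z_+=\max(z,0)$. ELU equals $z$ for $z\ge0$ and $e^z-1$ for $z<0$, and has a Lipschitz derivative.

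**Theorem 5.** *(a) For ReLU, $\mathcal E(n)=\Omega(1/\log n)$ for $\mathcal M_1$ and for every model obtained by enlarging its weight set.*

*(b) For ELU, some two-layer model with one trainable bias has $\mathcal S(n)=\Omega(1/\log n)$.*

### C. Unified solution

The devices behave identically in both cases. Only the server's computation depends on the activation.

> **Algorithm 1: Private federated graph learning**
>
> 1. Each device sends the Poisson release of its records, once.
> 2. If $\phi$ is entire, the server minimises $\hat F$ over $\mathcal W$.
> 3. Otherwise, it estimates $F$ or $\nabla F$ on a finite net of $\mathcal W$, using the polynomials of Appendix C. It returns the point with the smallest estimated loss or projected gradient norm.

**Theorem 6.** *Under Assumptions 1–3, for each fixed $\epsilon>0$:*

*(i) Every model has some $c>0$ with $\mathcal E(n)=O(n^{-c})$ if and only if $\phi$ is real-analytic.*

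*(ii) A single $c>0$ gives $\mathcal E(n)=O(n^{-c})$ for every model if and only if $\phi$ is entire. In that case $c=1/2$ works.*

*If $\phi$ has a locally Lipschitz derivative, both statements also hold for $\mathcal S$.*

*Proof.* Sufficiency follows from Theorems 3(a) and 2. For necessity, we may assume that $\phi$ is not affine. In (i), Theorem 4 makes $\phi$ analytic at every point of $[-A/4,A/4]$, for every $A$. In (ii), the number $r$ is the same for all $A$. Thus $\phi$ extends to arbitrarily large discs about $0$, and these extensions agree by the identity theorem. ∎

## IV. Evaluation

We evaluate the bounds for common activations in Table I. We report no experiments. Each upper bound holds for every model, and each lower bound holds for some model.

TABLE I: Worst-case error of private federated training

| Activation | Regularity | Error |
|---|---|---|
| Exact GELU, erf, sine | Entire | $\mathcal S=\Theta(n^{-1/2})$ |
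| tanh, sigmoid, softplus, SiLU | Analytic, not entire | Polynomial, with no exponent valid for all models |
| ELU | Lipschitz derivative | $\mathcal S=\Theta(1/\log n)$ |
| ReLU | Lipschitz | $\mathcal E=1/\log n$, up to $\log\log n$ factors |

With ELU, for example, gradient norm $\eta$ can require a graph of size $e^{\Omega(1/\eta)}$. With GELU, effective size $O(\eta^{-2})$ suffices.

The slow rates come from combining privacy with cross-device edges. One record changes $F(w)$ by $O(1/n)$ for every activation under Assumption 1. A trusted curator can therefore attain excess loss $O(\log n/n)$ by applying the exponential mechanism [6] to a $1/n$-net of $\mathcal W$. Two devices with no edges between them also attain a polynomial rate, by releasing their partial losses on a coarser net with Laplace noise.

Two limitations matter in practice. Our constants can be very large, since activations may grow quickly off the real axis. Also, privacy here is information-theoretic. Cryptographic protocols can emulate a curator under computational assumptions, and our lower bounds do not cover them.

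## V. Related Work

Du and Wu [3] trade convergence error against the sampling interval. FedGCN [7] exchanges aggregated features once before training. Sajadmanesh and Gatica-Perez [8] collect locally private features and debias the first linear aggregation. Guo *et al.* [4] prove convergence up to a noise-dependent term under metric differential privacy. These works analyse particular methods, whereas Theorem 6 concerns all protocols in our setting.

McGregor *et al.* [9] prove that two-party private estimation of an inner product needs error nearly $\sqrt n$. Haitner *et al.* [10] sharpen this to $\Omega(\sqrt n)$. The lower bound in Theorem 2 is this known fact in GCN form, and we include a short proof for completeness. Amorino and Gloter [11] study estimation when a fixed number of components are privatised separately. Auddy *et al.* [12] obtain minimax rates for private vertical linear regression. We know of no earlier characterisation of private trainability by analyticity.

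Several ingredients have precedents. Stefanski [13] uses entire functions to construct unbiased estimators under Gaussian measurement error. Zheng *et al.* [14] use polynomial approximation for non-interactive locally private learning. Dagan and Feldman [15] prove exponential lower bounds in that setting, for problems that interaction makes easy. Logarithmic rates for non-smooth functionals appear in [16], [17].

Our hard instances use Sherstov's pattern matrices [18], a spectral argument in the style of Chor and Goldreich [19], and a simple max-information bound of the kind studied in [20]. Writing an averaged central difference as the identity minus a smoothing operator is a device used in [21].

## VI. Conclusion

For bounded GCNs with mean aggregation and squared loss on public graphs, private federated training has a polynomial rate for every model exactly when the activation is real-analytic. It has a model-independent exponent exactly when the activation is entire. A single exchange suffices in both cases. We have not determined the best exponent for a given analytic, non-entire model, or closed the $\log\log n$ gap for ReLU.

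## Appendix

### A. Tools

We use three classical facts. The first two can be found in [22].

- **Jackson's theorem.** A periodic function whose derivative of order $s-1$ is Lipschitz is uniformly within $O(m^{-s})$ of a trigonometric polynomial of degree $m$.
- **Bernstein's theorem.** A function analytic near a compact interval is within $O(e^{-cm})$ of a degree-$m$ polynomial there, for some $c>0$. Conversely, approximation within $O(2^{-m})$ on $[x_0-\rho,x_0+\rho]$ for all large $m$ gives a holomorphic extension to the open ellipse with centre $x_0$ and semi-axes $5\rho/4$ and $3\rho/4$.
- **The Efron–Stein inequality.** If changing the $u$-th of several independent inputs changes a real function by at most $c_u$, its variance is at most $\sum_uc_u^2$.

We also use two facts about protocols. Suppose two devices hold $a$ and $b$. Each device's messages depend only on its input, its randomness and earlier messages. Hence

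$$\Pr(\Pi=\omega\mid a,b)=\alpha_\omega(a)\beta_\omega(b)\tag{6}$$

for nonnegative functions $\alpha_\omega,\beta_\omega$. For continuous messages, read probabilities as densities and sums as integrals. Such densities exist because our hard instances have finitely many inputs.

Next, if two distributions satisfy $p(S)\le e^\epsilon p'(S)+\delta$ for all $S$, then

$$p\{\omega:p(\omega)>2e^\epsilon p'(\omega)\}\le2\delta.\tag{7}$$

Indeed, this set $S$ satisfies $p(S)\le p(S)/2+\delta$.

### B. Proof of Theorem 2

*Upper bound.* Every $w$-derivative of $F(w;\cdot)$ is entire, so Lemma 1 gives unbiasedness. Let $\mathcal K$ be a cube containing $\mathcal W$. Consider $w\in\mathcal K$ and complex inputs of modulus at most $R$.

Collect $H_v^{(l)}$ and its $w$-derivatives up to order $p+1$ in one vector. This vector is a fixed smooth function of $w$ and of the $P$-average of the corresponding vectors at layer $l-1$. By induction it is bounded, and it changes by $O((P^l)_{vu})$ when the input at $u$ changes.

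Each derivative of $\hat F$ of order at most $p+1$ thus changes by $O(\mu_0(u)+\mu_L(u))$. Since $\mu_0$ and $\mu_L$ are probability vectors, Assumption 2 gives

$$\sum_u(\mu_0(u)+\mu_L(u))^2\le4/n.\tag{8}$$

By Efron–Stein, these derivatives have variance $O(1/n)$. Apply the Sobolev inequality
$$\sup_{\mathcal K}|g|^2\le C\sum_{|\nu|\le p}\int_{\mathcal K}|\partial^\nu g|^2$$
to $g=\hat F-F$ and its first derivatives, and take expectations. This proves (5). A minimiser of $\hat F$ has both errors $O(n^{-1/2})$ in expectation, because projection is nonexpansive.

*Lower bound.* Take $n$ disjoint edges. On edge $i$, device 1 holds a labelled node with feature $0$ and label $a_i$. Device 2 holds an unlabelled node with feature $b_i$. Let $a,b\in\{\pm1\}^n$ be independent and uniform.

Choose $z_0,s$ with $\phi(z_0+s)\ne\phi(z_0-s)$. A multiple of $\phi(z_0+sb_i)-\phi(z_0-sb_i)$ realises the score $vb_i$. Let $\mathcal W$ be the segment $|v|\le1$. With $X=\langle a,b\rangle$, the loss is $(1+v^2)/2-vX/n$, so $\operatorname{grad}=\Omega(|v-X/n|)$.

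By (6), $a$ and $b$ are independent given $\Pi$. Write $\Sigma_a,\Sigma_b$ for their conditional covariances. Then

$$\operatorname{Var}(X\mid\Pi)\ge\operatorname{tr}(\Sigma_a\Sigma_b)\ge n(\det\Sigma_a\det\Sigma_b)^{1/n}.$$

The determinant of $\Sigma_a$ is the product of the residual variances in successive linear regressions. It is therefore at least $\prod_i\mathbb E[\operatorname{Var}(a_i\mid a_{-i},\Pi)\mid\Pi]$.

Call $(a_{-i},\Pi)$ *lopsided* if the posterior odds of $a_i$ exceed $2e^\epsilon$ in either direction. The favoured value then occurs with probability at least $1/2$. So (7) bounds the probability of being lopsided by $4\delta$. Otherwise the conditional variance is at least $2/(1+2e^\epsilon)$.

Apply Markov's inequality and a union bound, treating $b$ in the same way. With probability at least $1-16n\delta$, all $2n$ factors are at least $1/(1+2e^\epsilon)$. Hence $\mathbb E\operatorname{Var}(X\mid\Pi)=\Omega(n)$.

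Let $X'$ be a conditionally independent copy of $X$ given $\Pi$. Then $\mathbb E(X-X')^2=\Omega(n)$ and $\mathbb E(X-X')^4\le48n^2$. Hölder's inequality gives $\mathbb E|X-X'|=\Omega(\sqrt n)$. Finally, $2\,\mathbb E|X-n\hat v|\ge\mathbb E|X-X'|$. ∎

### C. Proof of Theorem 3

Consider polynomials $q$ in the record coordinates, on the polydisc of radius $R$. Let $\operatorname{osc}_u(q)$ be the largest change caused by altering the coordinates of node $u$. For a nonnegative vector $\mu$, put

$$\|q\|_\mu=\sup|q|+\max_u\frac{\operatorname{osc}_u(q)}{\mu(u)},$$

with $0/0=0$. This norm is submultiplicative, and $\|1\|_\mu=1$. Taking real parts of the coefficients does not increase it, since $\overline{q(\bar\zeta)}$ has the same norm as $q$.

For a quantity at node $v$ and layer $l$, we take $\mu$ to be row $v$ of $P^l$. For the loss at $v$ we take row $v$ of $I+P^L$, and for $F$ we take $\mu_0+\mu_L$. The same choices apply to their derivatives. We omit the subscript.

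Say that a real function of the records has *cost* $g$ if it is bounded by $C$ and, for each $t\ge2$, is within $1/t$ on real records of a real polynomial of norm at most $e^{Cg(t)}$. Here $C$ must not depend on $t$, the graph, the node or $w\in\mathcal W$.

We use only costs of the form $t^a\log^it$ that grow at least as fast as $\log t$. Approximation within $O(1/t)$ is therefore enough. Record coordinates have cost $\log t$. A cost is preserved by a bounded number of sums, products and bounded scalings. It is also preserved by averaging over neighbours or labelled nodes, because $\mu$ is averaged in the same way.

**Lemma 7.** *Let $z$ have cost $g$.*

*(a) Suppose the derivative of $\Phi$ of order $s-1$ is locally Lipschitz, where $s\in\{1,2\}$. Then $\Phi(z)$ is within $O(1/t)$ of a real polynomial $q$ with*

$$\log\|q\|\le O\Big(\sum_{j=1}^{\lceil\log_2t\rceil}(t^{1/s}2^{-j}+\log t)\,g(2^j)\Big).\tag{9}$$

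*(b) If $\Phi$ is real-analytic and $g(t)=\log t$, then $\Phi(z)$ has cost $\log t$.*

*Proof.* Let $J=\lceil\log_2t\rceil$. Let $p_j$ approximate $z$ within $2^{-j}$, and put $p_0=0$ and $q_j=p_j-p_{j-1}$. For some $C\ge1$,

$$|q_j|\le C2^{-j}\ \text{ on real records},\qquad\|q_j\|\le e^{Cg(2^j)}.$$

The values of $z$ and all $p_j$ lie in a fixed interval $I\supseteq[-1,1]$. It suffices to approximate $\Phi(p_J)$.

(a) Multiply $\Phi$ by a smooth cutoff equal to $1$ on $I$, and extend periodically. Jackson's theorem gives $\sum_\omega c_\omega e^{\mathrm i\omega x}$ within $O(1/t)$ of $\Phi$ on $I$. After enlarging $C$, its frequencies satisfy $|\omega|\le Ct^{1/s}$. It has $O(t)$ bounded coefficients, so $\sum|c_\omega|=O(t)$.

Put $x_j=C^2t^{1/s}2^{-j}$ and $r_j=\lceil e^2x_j+3\log t\rceil$. In the product $e^{\mathrm i\omega p_J}=\prod_je^{\mathrm i\omega q_j}$, replace factor $j$ by the first $r_j$ terms of its Taylor series. On real records, the error in that factor is at most
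$$x_j^{r_j}/r_j!\le e^{-r_j}\le t^{-3}.$$
The exact factors have modulus $1$, so the product has error $O(t^{-2})$. Summing over $\omega$ gives error $O(1/t)$.

Let $B_j=2^je^{Cg(2^j)}$, so that $\|\omega q_j\|\le x_jB_j$. The truncated factor has norm at most $B_j^{r_j}e^{x_j}=e^{O(r_jg(2^j))}$. Multiply these bounds, sum over $\omega$ and take real parts to obtain (9).

(b) Bernstein's theorem gives a polynomial $T$ of degree $O(\log t)$ within $1/t$ of $\Phi$ on $I$. Since $T$ is bounded on $[-1,1]$, its Chebyshev expansion shows that its coefficients have absolute sum $t^{O(1)}$. Expand

$$T\Big(\sum_{j=1}^J\lambda^jq_j\Big)=\sum_i\lambda^iu_i.$$

For $|\lambda|=3/2$, the inner sum is bounded by $3C$ on real records. For $|\lambda|=e^{-C}/2$, it has norm at most $1$. Cauchy's formula on these two circles gives

$$|u_i|\le t^{O(1)}(2/3)^i\ \text{ on real records},\qquad\|u_i\|\le t^{O(1)}(2e^C)^i.$$

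Set $\lambda=1$ and keep the terms with $i\le C'\log t$, for large $C'$. The error is $O(1/t)$ and the norm is $t^{O(1)}$. ∎

We apply the lemma layer by layer.

- If $\phi$ is analytic, so is $\phi'$. Then $F$ and its partial derivatives have cost $\log t$.
- If $\phi'$ is locally Lipschitz, (9) with $s=2$ gives all entries of $Z^{(l)}$ and $H^{(l)}$ cost $t^{1/2}\log^Lt$. With $s=1$, it then gives $\phi'(Z^{(l)})$ cost $t$, since $\sum_{j\le J}(t2^{-j}+\log t)2^{j/2}j^L=O(t)$. By the chain rule, the partial derivatives of $F$ have cost $t$.
- In general, (9) with $s=1$ gives $H^{(1)}$ cost $t$, and each further layer adds a factor $\log t$. So $F$ has cost $t\log^{L-1}t$.

Take a $1/t$-net of $\mathcal W$ with $O(t^p)$ points. At each point, estimate each required quantity by $\operatorname{Re}q(\zeta)$, where $q$ is its approximating polynomial. By Lemma 1, Efron–Stein and (8), the expected largest error is at most

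$$1/t+O\big(t^pe^{Cg(t)}n^{-1/2}\big).$$

This is $O(1/t)$ when $g(t)$ is a sufficiently small multiple of $\log n$. Each relevant measure in (3) is Lipschitz in $w$ and vanishes at a minimiser of $F$. The selected point therefore has expected error $O(1/t)$. Solving for $t$ gives the three rates. ∎

### D. The hard instances

Let $d$ be the least even integer with $d\ge7(\epsilon+2)$. Consider inputs $a=(a_1,\dots,a_D)$ and $b=(b_1,\dots,b_D)$, where

$$a_j\in\{0,1\}^{2d},\qquad b_j\in\{(1,0),(0,1)\}^d\subset\{0,1\}^{2d}.$$

Put $J_j=\langle a_j,b_j\rangle-d/2$ and $J=\sum_{j\le D}J_j$. Below, unsubscripted expectations over $a,b$ are uniform. Under that distribution, the $J_j$ are independent centred $\operatorname{Bin}(d,1/2)$ variables.

**Lemma 8.** *Let $\phi$ be non-affine and $A\ge1$. There is a two-layer model $\mathcal M_A$, whose only trainable weight is a scalar readout $v\in[-1,1]$, with the following property. For any $D\ge1$, $|x|\le A$ and $\gamma_1,\dots,\gamma_D\in[0,A/(dD)]$, some tree has root score*

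$$v\,\phi\Big(x+\sum_{j=1}^D\gamma_jJ_j\Big).\tag{10}$$

*Each $a_j$ affects just one record, on device 1. Each $b_j$ affects just one record, on device 2.*

*Proof.* Since $\phi$ is continuous and not affine, we can choose $z_0,s$ such that

$$\Delta(\tau)=\phi(z_0+2s\tau)-2\phi(z_0+s\tau)+\phi(z_0)$$

has $\Delta(1)\ne0$. Give the root $2D$ children, and give each child two leaves. The root and its children lie on device 1 and have zero features. Child $j$ has a leaf with features $(\tau_ja_j,0)$ on device 1 and a leaf with features $(0,\tau_jb_j)$ on device 2. The numbers $\tau_j\in[0,1]$ are public.

The aggregated input is $\tau_j(a_j,b_j)/4$ at child $j$, and $0$ at the root. For each $i\le2d$, use four first-layer neurons whose values at child $j$ are

$$\phi(z_0+s\tau_j(a_{ji}+b_{ji})),\quad\phi(z_0+s\tau_ja_{ji}),\quad\phi(z_0+s\tau_jb_{ji}),\quad\phi(z_0).$$

With signs $+,-,-,+$, their sum is $\Delta(\tau_j)a_{ji}b_{ji}$. At the root it is $0$.

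Use one second-layer neuron with bias $-2A$, and with weights equal to these signs times $9A/(d\Delta(1))$. Its input at the root is

$$-2A+\sum_{j=1}^{2D}\gamma_j\langle a_j,b_j\rangle,\qquad\gamma_j=\frac{9A\,\Delta(\tau_j)}{d(2D+1)\Delta(1)}.$$

By continuity, each $\gamma_j$ can take any value in $[0,3A/(dD)]$. For $j>D$, fix $a_j$ to be all ones and fix $b_j$ arbitrarily. These children can contribute any constant in $[0,3A]$. Choose the constant $x+2A-\frac d2\sum_{j\le D}\gamma_j$, which lies in that range. ∎

A *kernel* is a function $k(j)=\mathbb E e^{\mathrm i\Theta j}$ on the integers, where $\Theta\in[\pi/2,3\pi/2]$ is symmetric about $\pi$. It is real and even, with $|k|\le k(0)=1$. Put $\bar k=\mathbb E|k(J)|$, so that $\bar k\ge\Pr(J=0)\ge1/(dD+1)$.

Let $Q$ be the distribution of $(a,b)$ with density $|k(J)|/\bar k$ relative to uniform. For $\sigma=\pm1$, define $Q_\sigma$ by adding the root label $y=\sigma\operatorname{sign}k(J)$. Our instance consists of $n$ disjoint trees with independent data from $Q_\sigma$. Only the roots are labelled, so Assumption 2 holds.

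**Lemma 9.** *If $2\log n\le D\le3\log n$, the transcripts under $\sigma=1$ and $\sigma=-1$ have total variation distance $O(1/\log n)$, uniformly over private protocols.*

*Proof.* We first show that all functions $\alpha(a),\beta(b)$ satisfy

$$|\mathbb E[k(J)\alpha\beta]|\le(3/4)^{dD/2}\|\alpha\|_2\|\beta\|_2,\tag{11}$$

where the norms use the uniform measure. Up to a phase, the operator with entries $e^{\mathrm i\theta J}$ is the $dD$-th tensor power of

$$(\beta_1,\beta_2)\longmapsto\tfrac12\big(e^{\mathrm i\theta s_1}\beta_1+e^{\mathrm i\theta s_2}\beta_2\big),\qquad(s_1,s_2)\in\{0,1\}^2.$$

Expanding the square shows that this map has squared norm $(1+\cos^2(\theta/2))/2$. This is at most $3/4$ on $[\pi/2,3\pi/2]$. Averaging over $\Theta$ proves (11).

Now fix the data of all trees but one, and fix that tree's label. Write the transcript distribution as in (6). Let $p_j$ be its conditional distribution given $b,a_1,\dots,a_j$, with the remaining $a_i$ uniform. Privacy and averaging show that (7) applies to $p_j,p_{j-1}$.

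Thus $p_D(\Pi)\le(2e^\epsilon)^Dp_0(\Pi)$, except with probability $2D\delta$. Equivalently,

$$\alpha_\Pi(a)\le(2e^\epsilon)^D\,\mathbb E_{a'}\alpha_\Pi(a').$$

Let $\alpha'_\omega$ equal $\alpha_\omega$ where this inequality holds, and $0$ elsewhere. Then $\|\alpha'_\omega\|_2\le(2e^\epsilon)^{D/2}\mathbb E\alpha_\omega$. Define $\beta'_\omega$ likewise. The two truncations remove total probability at most $4D\delta$.

Since $\sum_\omega\mathbb E\alpha_\omega\,\mathbb E\beta_\omega=1$, inequality (11) gives

$$\sum_\omega|\mathbb E[k(J)\alpha_\omega\beta_\omega]|\le\big(2e^\epsilon(3/4)^{d/2}\big)^D+4D\delta\le e^{-D}+4D\delta.$$

For each label $y$, the signed measure $Q_1-Q_{-1}$ has density $yk(J)/\bar k$. Switching one tree from $Q_1$ to $Q_{-1}$ therefore changes the transcript by at most $(e^{-D}+4D\delta)/\bar k$ in total variation. Switching all $n$ trees in turn costs at most
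$$n(dD+1)(e^{-D}+4D\delta)=O(1/\log n).\qquad∎$$

We now convert this into a training lower bound. For a root score $f_w$, the expected loss is

$$F_\sigma(w)=\tfrac12+\tfrac12\mathbb E_Qf_w^2-\sigma\,\mathbb E[k(J)f_w]/\bar k.\tag{12}$$

The loss of one tree is bounded and Lipschitz in $w$, uniformly in $D$. Hoeffding's inequality on a $1/n$-net gives $\mathbb E\sup_{\mathcal W}|F-F_\sigma|=O(\sqrt{\log n/n})$. The same holds for gradients when $\phi'$ is locally Lipschitz.

Let $e_\sigma$ be either measure in (3), computed for $F_\sigma$. For large $n$, the two transcript distributions share mass at least $1/2$. Averaged over $\sigma$, every protocol therefore has expected error at least

$$\tfrac14\inf_{w\in\mathcal W}\big(e_1(w)+e_{-1}(w)\big)-O(\sqrt{\log n/n}).\tag{13}$$

Write the score (10) as $vh$, and put $u=\mathbb E[k(J)h]/\bar k$. By (12), $F_1(w)+F_{-1}(w)\ge1$ for all $w$. Bounding $\min F_\sigma$ by its value at readout $\sigma v$ yields

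$$\mathcal E(n)\ge\tfrac14\max_{|v|\le1}\big(2vu-v^2\,\mathbb E_Qh^2\big)-O(\sqrt{\log n/n}).\tag{14}$$

This is uniform in $x$ and the $\gamma_j$. It holds for $\mathcal M_A$ and for any model with a larger weight set.

### E. Proof of Theorem 4

In $\mathcal M_A$, the loss is convex in $v$ and has bounded derivative. Let $\ell\le2$ be the distance from $v$ to the endpoint in the descent direction. Then $\operatorname{exc}\le|F'(v)|\ell$ and $\operatorname{grad}=\min(|F'(v)|,\ell)$. So $\mathcal E=O(\mathcal S)$, and we may assume $\mathcal E(n)=O(n^{-c})$ with $c\le1/3$.

*Step 1: high-order differences are small.* Use the kernel $k(j)=(-1)^j$ and take $n=\lfloor e^{D/2}\rfloor$. Since $h$ is bounded, the maximum in (14) is $\Omega(u^2)$. Therefore

$$\Big|\mathbb E\Big[(-1)^J\phi\Big(x+\sum_j\gamma_jJ_j\Big)\Big]\Big|=O(e^{-cD/4}),\tag{15}$$

uniformly over $|x|\le A$ and $\gamma_j\in[0,A/(dD)]$.

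*Step 2: average the step sizes.* Choose an integer $N$, depending only on $c$ and $\epsilon$, such that $M=dN$ satisfies

$$4(M+2)^2e^{-cN/4}\le1/2.\tag{16}$$

For large $m$, take $D=mN$. Let $Y$ be a centred $\operatorname{Bin}(M,1/2)$ variable, and let $\gamma$ be independent and uniform on $[0,A/(mM)]$. Define

$$Tg(x)=\mathbb E[(-1)^Yg(x+\gamma Y)].$$

Split the indices in (15) into $m$ blocks of size $N$. Give each block an independent copy of $\gamma$, and average. This shows that $|T^m\phi|=O(e^{-cNm/4})$ on $[-A,A]$.

Separating the event $Y=0$ gives $T=\Pr(Y=0)(I-U)$, where
$$Ug(x)=\int g(x+s)\kappa(s)\,ds.$$
Here $\kappa$ is a signed combination of the uniform densities of $\gamma j$, for $0<|j|\le M/2$. It is supported in $[-A/(2m),A/(2m)]$. Since $\Pr(Y=0)\ge1/(M+1)$, its $L^1$ norm and its total variation as a function satisfy

$$\|\kappa\|_1\le M+1,\qquad\operatorname{TV}(\kappa)\le2(M+1)Mm/A.$$

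For the same reason,

$$|(I-U)^m\phi|=O\big((M+1)^me^{-cNm/4}\big)\quad\text{on }[-A,A].\tag{17}$$

*Step 3: split $\phi$ into a small part and a smooth part.* Expand

$$\phi=\sum_{i=0}^{2m}\binom{2m}iU^i(I-U)^{2m-i}\phi.$$

Each term with $i<m$ consists of $(I-U)^m\phi$ followed by $m$ further operators. Each of these has norm at most $M+2$ and moves the argument by at most $A/(2m)$. By (16) and (17), these terms sum to $O(2^{-m})$ on $[-A/2,A/2]$.

The other terms sum to $\psi=U^m\chi$, where $\chi$ is continuous and $|\chi|=O(4^m(M+2)^m)$ on $[-A,A]$. For continuous $g$, we have $(Ug)'(x)=-\int g(x+s)\,d\kappa(s)$. Hence $\psi$ has $m$ continuous derivatives, and

$$|\psi^{(m)}|=O\Big(\big(8(M+2)^3m/A\big)^m\Big)\quad\text{on }[-A/2,A/2].$$

*Step 4: approximate by polynomials.* Fix $|x_0|\le A/4$ and put $\rho=A/(16e(M+2)^3)$. Since $m!\ge(m/e)^m$, the Taylor polynomial of $\psi$ of degree $m-1$ at $x_0$ has error $O(2^{-m})$ on $[x_0-\rho,x_0+\rho]$. By Step 3, it also approximates $\phi$ there within $O(2^{-m})$.

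Bernstein's theorem now extends $\phi$ to the disc of radius $\rho/2$ about $x_0$. Take $r=1/(32e(M+2)^3)$. ∎

### F. Proof of Theorem 5

Take $A=1$, $x=0$ and $D=\lceil2\log n\rceil$. Set every $\gamma_j$ equal to $\gamma=1/(5dD)$, so that $|\gamma J|\le1/10$.

Let $\Theta$ be $\pi$ plus four independent uniform variables on $[-\pi/8,\pi/8]$, and let $\nu$ be its density. The resulting kernel is

$$k(j)=(-1)^j\Big(\frac{\sin(\pi j/8)}{\pi j/8}\Big)^4.$$

Fourier inversion gives $\sum_jk(j)\cos j\theta=2\pi\nu(\theta)$ on $[0,2\pi]$. In particular, $\sum_jk(j)=0$. Fejér's identity $|j|=\frac1{2\pi}\int_0^{2\pi}\frac{1-\cos j\theta}{1-\cos\theta}\,d\theta$ then gives

$$\sum_jk(j)j_+=\frac12\sum_jk(j)|j|=-\frac12\int\frac{\nu(\theta)}{1-\cos\theta}\,d\theta<0.$$

The ratio $\Pr(J=j)/\Pr(J=0)$ is at most $1$, and tends to $1$ for each fixed $j$. Also $\sum_jj^2|k(j)|<\infty$. By dominated convergence,

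$$|\mathbb E[k(J)J_+]|/\bar k=\Omega(1),\qquad\mathbb E_QJ^2=O(1).\tag{18}$$

(a) For ReLU, $h=\gamma J_+$. Thus $|u|=\Omega(\gamma)$ and $\mathbb E_Qh^2=O(\gamma^2)$. Taking $v=\operatorname{sign}u$ in (14) gives $\mathcal E(n)=\Omega(1/\log n)$.

(b) For ELU, fix $v=1$ and let the second-layer bias vary by $t\in[-1/10,1/10]$. By (12), $F_\sigma'(t)=G(t)-\sigma K(t)$, where

$$G(t)=\mathbb E_Q(\phi\phi')(t+\gamma J),\qquad K(t)=\mathbb E[k(J)\phi'(t+\gamma J)]/\bar k.$$

On $[-1/5,1/5]$, the function $\phi\phi'$ equals $z+O(z^2)$ and has derivative in $[1/2,1]$. Since $J$ is symmetric under $Q$, we get $G(0)=O(\gamma^2)$ and $G'\in[1/2,1]$.

The function $\phi'$ is $1$-Lipschitz and equals $1-(-z)_++O(z^2)$. By (11), $|\mathbb Ek(J)|/\bar k=O(\gamma^2)$. Together with (18) and symmetry, this shows that $K$ is $1$-Lipschitz, that $|K(t)|=O(\gamma)$, and that $|K(0)|\ge c_0\gamma$ for some $c_0>0$.

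For large $n$, we have $|t-F_\sigma'(t)|\le|t|/2+O(\gamma)\le1/10$. The gradient step is therefore not clipped, and $e_\sigma(t)=|F_\sigma'(t)|$. Finally,

$$e_1(t)+e_{-1}(t)=2\max(|G(t)|,|K(t)|)\ge2\max\big(|t|/2-O(\gamma^2),\ c_0\gamma-|t|\big)=\Omega(\gamma).$$

Now (13) gives $\mathcal S(n)=\Omega(1/\log n)$. ∎
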